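# Caps, halfspaces and discrepancy: The exact size of chance concentration in high dimensions

Claude

*Autonomous unpublished manuscript*

*Abstract:* In some direction, a sample looks more concentrated than the distribution it came from. This paper finds by how much, when the dimension $p$ and the ratio $n/p$ of sample size to dimension both tend to infinity. For the uniform distribution on the sphere, and for every log-concave density on $R^p$, the largest difference between the empirical and true probabilities of a halfspace is asymptotic to $c_*\sqrt{p/n}$, where

$$c_*=\frac1{\sqrt{2\pi}}\Big(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\Big)=1.0906\ldots$$

The constant is the ground state energy of a spherical spin glass. Its universality follows from a strengthening of the central limit theorem for convex sets. For uniform and normal samples, the family of all projected empirical processes is shown to converge to a deterministic convex set. For Langevin samples with concentration parameter of order $p/\sqrt n$, explicit limits are obtained for the opening of the minimal half-sample cap and for the error in its center.

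*Key words:* Directional data, spherical cap discrepancy, Kolmogorov–Smirnov statistic, projection pursuit, log-concave distributions, spin glasses.

AMS subject classification: Primary 62H11; secondary 62G30, 60F05, 52A23, 82B44.

## 1 Background

Milasevic and Nolan (1997) measure location and concentration on the sphere by the center and opening of the smallest cap that holds a given fraction of the sample. Their limit theory, with a cube-root rate for the center and a square-root rate for the opening, is for fixed dimension and a unique minimal cap in the population. They note that uniqueness fails for the uniform distribution. Yet that case is the baseline for any measure of concentration: one needs to know how small a cap chance alone will produce.

This is a question about the largest excess of empirical over true probability among caps, that is, among halfspaces. The same quantity is the spherical cap discrepancy of random points (Aistleitner, Brauchart and Dick, 2012) and the affine invariant Kolmogorov–Smirnov statistic (Beran and Millar, 1986). It is the basic example in the theory of Vapnik and Chervonenkis (1971). The entropy bound of Haussler (1995) shows that it is $O_P(\sqrt{p/n})$, but chaining does not identify the constant. In fixed dimension $p\ge2$, its limit law depends on the underlying distribution.

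A parallel line of work concerns projection pursuit. Diaconis and Freedman (1984) showed that, under mild conditions, most projections of a high-dimensional sample look normal. Bickel, Kur and Nadler (2018) showed that all projections of a normal sample do so when $p/n\to0$. For normal samples with $n/p$ fixed, Montanari and Zhou (2022) found the Wasserstein radius of the set of projections, and Huang, Sellke and Sun (2026) study which projections can be found algorithmically. Also with $n/p$ fixed, OpenAI (2026) gives a variational formula for the free energy of the spherical perceptron with a bounded continuous potential. Closest to our calculation is the nonrigorous replica analysis of Györgyi and Reimann (1997), who treated the perceptron with many examples per dimension and predicted full replica symmetry breaking.

Here we find the constant and show that it is the same for all log-concave densities. To our knowledge it had not been established even for normal samples. The passage from an empirical process to a spin glass follows the ideas of Chatterjee (2005a) and Dembo, Montanari and Sen (2017). The ground state formula is due to Chen and Sen (2017) and Jagannath and Tobasco (2017).

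The main new difficulty is universality. The central limit theorem of Klartag (2007) says that most marginals of a log-concave density are nearly normal. Our direction, however, is chosen by the data from exponentially many candidates, and some of these may have far from normal marginals. General universality theorems, such as that of Montanari and Saeed (2022), take approximate normality throughout the parameter set as a hypothesis. We prove instead that the sphere splits into $e^{o(p)}$ pieces, on each of which the projections are one common variable plus independent normal noise. We then show that the common variable can only reduce the discrepancy. Splitting into subexponentially many pieces by means of a Gaussian width is in the spirit of Eldan (2018).

## 2 Caps and halfspaces

Let $S$ be the unit sphere in $R^p$, with uniform distribution $\sigma$, and let $C(u,t)=\{x\in S:u'x\ge t\}$. Let $F_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $F$, and let $X$ have distribution $F$. Both $p$ and $F$ depend on $n$. **All limits are taken with $p\to\infty$ and $n/p\to\infty$.** The letter $L$ denotes a constant, independent of $n$ and $p$, that may change from line to line.

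**Definition 1** *For $0<\alpha<1$, an empirical minimal $\alpha$-cap is a cap $C(u_n,t_n)$ that maximizes $t$ subject to $F_n(C(u,t))\ge\alpha$.*

**Definition 2** *With $H$ ranging over closed halfspaces, the discrepancy and the discrepancy at level $\alpha$ are*

$$D_n=\sup_H|F_n(H)-F(H)|,\qquad D_n(\alpha)=\sup_{F(H)=\alpha}\,(F_n(H)-\alpha).$$

Both are unchanged by invertible affine maps. We consider distributions that, after such a map, have the following two properties.

(A) *$EX=0$ and $EXX'=I_p$, and for every $u\in S$ the variable $u'X$ has a density bounded by $Le^{-|s|/L}$.*

(B) *$\mathrm{Var}\,f(X)\le K\,E|\nabla f(X)|^2$ for all polynomials $f$, where $1\le K=p^{o(1)}$.*

The uniform distribution on $\sqrt p\,S$ has both properties. So does every standardized log-concave density, and in particular the uniform distribution on any standardized convex body. For these, (A) is classical with a universal $L$, and (B) is the theorem of Chen (2021). Klartag (2023) gives $K\le L\log p$.

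The first result says that such a distribution has a seminorm that plays the role of $\max_i|a_i|$ in Lindeberg's condition.

**Proposition 1** *Under (A) and (B) there are seminorms $\|\cdot\|_*$ on $R^p$ with the following properties.*

*i) The set $G_*=\{u\in S:\|u\|_*\le p^{-1/4}\}$ has $\sigma(G_*)\to1$. Moreover, $S$ can be partitioned into $\exp(O(p^{3/4}))$ Borel sets of $\|\cdot\|_*$-diameter at most $p^{-1/4}$.*

*ii) Fix $r$. Let $a_1,\dots,a_r,w$ be sequences of vectors of bounded length such that $\|a_i\|_*\to0$, $a_i'w\to0$, $a_i'a_j\to\Sigma_{ij}$ and $w'X\xrightarrow{\mathcal L}Y$. Then*

$$(a_1'X,\dots,a_r'X,\ w'X)\xrightarrow{\mathcal L}(V,Y),$$

*where $V$ is $\mathcal N(0,\Sigma)$ and independent of $Y$.*

Thus one symmetric convex set contains nearly all of the sphere, and every direction in it has a nearly normal marginal. That marginal is also nearly independent of the marginal in every orthogonal direction.

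To describe the limits, let $N_1,N_2$ be standard normal with correlation $q$ and joint density $\gamma_q$. For a step function $\psi=\sum_{i=1}^m b_i1_{[s_i,\infty)}$, put

$$\xi_\psi(q)=\mathrm{Cov}(\psi(N_1),\psi(N_2)),\qquad\text{so that}\qquad \xi_\psi'(q)=\sum_{i,j}b_ib_j\gamma_q(s_i,s_j).$$

By Mehler's formula, $\xi_\psi$ is a power series with nonnegative summable coefficients and no constant term.

**Definition 3** *For such a power series $\xi$, let*

$$\mathcal P(\xi)=\inf_\phi\ \frac12\Big\{\xi'(0)\phi(0)+\int_0^1\Big(\xi''(q)\phi(q)+\frac1{\phi(q)}\Big)dq\Big\},$$

*where $\phi$ ranges over the positive, nonincreasing, concave functions on $[0,1)$. With $z_\alpha=\Phi^{-1}(1-\alpha)$, let $e(\alpha)=\mathcal P(\xi_\psi)$ for $\psi=1_{[z_\alpha,\infty)}$.*

## 3 Asymptotic properties

The main result is the following.

**Proposition 2** *Assume that $F$ satisfies (A) and (B) after an invertible affine map. Then*

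$$\sup_{0<\alpha<1}\Big|\sqrt{n/p}\,D_n(\alpha)-e(\alpha)\Big|\longrightarrow0\qquad\text{and}\qquad \sqrt{n/p}\,D_n\longrightarrow e(1/2)=c_*$$

*in probability and in mean.*

**Corollary 1** *Uniformly over the log-concave densities on $R^p$ and the uniform distribution on $S$, we have $ED_n=(c_*+o(1))\sqrt{p/n}$ and*

$$P\big(\sqrt n\,D_n>(c_*+o(1))\sqrt p+x\big)\le e^{-2x^2},\qquad x\ge0.$$

*If the observations are labeled by independent fair coin tosses, the smallest fraction misclassified by a halfspace is $\frac12-(c_*+o_P(1))\sqrt{p/n}$.*

To first order, then, the halfspace Kolmogorov–Smirnov statistic is distribution free over the log-concave class. Some hypothesis is needed. If $F$ is uniform on the $p+1$ vertices of a simplex, then $D_n$ is a total variation distance and the constant is $(2\pi)^{-1/2}$. We do not know whether any sequence of distributions has a constant larger than $c_*$.

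The next result describes the possible shapes of a projection. Let

$$f_u(s)=\sqrt{n/p}\ (F_n-F)\{x:u'x\ge s\}.$$

Let $\mathcal K$ be the set of functions $f$ on $R$ such that $\sum_ib_if(s_i)\le\mathcal P(\xi_\psi)$ for every step function $\psi=\sum_ib_i1_{[s_i,\infty)}$.

**Proposition 3** *Let $F$ be standard normal or uniform on $\sqrt p\,S$, and let $G=S$. Alternatively, let $F$ satisfy (A) and (B), and let $G=G_*$. In the supremum norm, $\mathcal K$ is a compact convex set of continuous functions, and the Hausdorff distance between $\{f_u:u\in G\}$ and $\mathcal K$ tends to zero in probability.*

Consequently $\sup_{u\in G}J(f_u)\to\max_{\mathcal K}J$ in probability for every continuous projection index $J$, convex or not. The set $\mathcal K$ is to projection pursuit what the set of Finkelstein (1971) is to the law of the iterated logarithm.

Now return to the minimal cap. Put $\chi(q)=q(1-q^2)^{-3/2}$. For $\lambda\ge0$, let $q_\lambda\in[2^{-1/2},1)$ be the solution of

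$$(2q^2-1)(1-q^2)^{-3/2}=\lambda^2,$$

and let

$$T(\lambda)=q_\lambda\sqrt{\chi(q_\lambda)}+\int_{q_\lambda}^1\sqrt{\chi(q)}\,dq .$$

**Proposition 4** *Let $F$ be the Langevin distribution on $S$, with density proportional to $\exp(ku_0'x)$, where $k\sqrt n/p\to\lambda\in[0,\infty)$. Then the empirical minimal $\frac12$-cap satisfies*

$$\sqrt n\,t_n\longrightarrow T(\lambda),\qquad u_n'u_0\longrightarrow\sqrt{2q_\lambda-1/q_\lambda}$$

*in probability.*

**Corollary 2** *Let $F=\sigma$, fix $0<\alpha<1$, and let $\sigma(C(u,t_0))=\alpha$. Then $\sqrt n(t_n-t_0)\to e(\alpha)/\Phi'(z_\alpha)$ in probability. For $\alpha=1/2$ the limit is $T(0)=2.7339\ldots$*

In the setting of Proposition 4, a second moment computation shows that the squared cosine between the normalized mean and $u_0$ tends to $\lambda^2/(1+\lambda^2)$. For the minimal cap, the limiting squared cosine is asymptotic to $\lambda^2/2$ as $\lambda\to0$. So at weak concentration the cap has efficiency one half, although its efficiency in fixed dimension is zero. As $\lambda\to\infty$, the limiting angle is asymptotic to $\sqrt{3/2}\,\lambda^{-2/3}$. Since $\lambda^2$ is proportional to $n$, this agrees with the cube-root rate.

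All of these are first order limits. We do not treat the fluctuations about them, nor the case where $n/p$ stays bounded.

## 4 Proofs

### Proof of Proposition 1

Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm on tensors. Let $\kappa_j$ be the $j$th cumulant tensor of $X$, and for $j\ge3$ define the seminorm

$$\|a\|_j=\sup\{\langle\kappa_j,a\otimes w_2\otimes\dots\otimes w_j\rangle:\ w_2,\dots,w_j\in S\}.$$

Let $g$ be standard normal in $R^p$.

**Lemma 1** *$E\|g\|_j\le L_jK^{(j-1)/2}\sqrt{\log p}$, where $L_j$ depends only on $j$.*

**Proof:** The function $\Lambda(z)=\log Ee^{z'X}$ is analytic near zero. Define the symmetric Appell tensors $A_l(x)$ by

$$e^{z'x-\Lambda(z)}=\sum_{l\ge0}\langle A_l(x),z^{\otimes l}\rangle/l!\,.$$

Then $A_0=1$ and $EA_l(X)=0$ for $l\ge1$. For a symmetric tensor $B$ of order $l$, with slices $B_1,\dots,B_p$,

$$\partial_i\langle B,A_l(x)\rangle=l\,\langle B_i,A_{l-1}(x)\rangle.$$

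This is immediate for $B=z^{\otimes l}$ and follows in general by linearity. Property (B) and induction give

$$E\langle B,A_l(X)\rangle^2\le(l!)^2K^l|B|^2.\tag{1}$$

By symmetrization, (1) holds for every $B$. Estimates of this kind belong to the literature on the Kannan–Lovász–Simonovits conjecture, starting with third moments in Eldan (2013), and we claim no novelty for (1).

Regard $\kappa_{l+1}$ as an operator $R_l:(R^p)^{\otimes l}\to R^p$. Expanding $\nabla\Lambda(z)=E[Xe^{z'X-\Lambda(z)}]$ gives $a'R_lB=E[a'X\langle B,A_l(X)\rangle]$. Hence $R_l$ has operator norm at most $l!K^{l/2}$.

Next expand

$$\nabla^2\Lambda(z)=E[XX'e^{z'X-\Lambda(z)}]-\nabla\Lambda(z)\otimes\nabla\Lambda(z).$$

For a matrix $Q$ and a symmetric $B$ of order $l\ge1$, we obtain

$$\langle\kappa_{l+2},Q\otimes B\rangle=\mathrm{Cov}\big(X'QX,\langle B,A_l(X)\rangle\big)-\sum_{i=1}^{l-1}\binom li\langle Q,(R_i\otimes R_{l-i})B\rangle .$$

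By (B), $\mathrm{Var}(X'QX)\le4K|Q|^2$. Since operator norms multiply under tensor products,

$$|\langle\kappa_{l+2},Q\otimes B\rangle|\le L_lK^{(l+1)/2}|Q||B|.\tag{2}$$

This too extends to all $B$ by symmetrization.

Let $M_i$ be the $i$th slice of $\kappa_j$, written as a $p\times p^{j-2}$ matrix. Then $\|g\|_j\le\|\sum_ig_iM_i\|_{op}$. The bound for matrix Gaussian series (Tropp, 2015, Theorem 4.1.1) states that

$$E\Big\|\sum_ig_iM_i\Big\|_{op}\le\sqrt{2v\log(p+p^{j-2})},\qquad v=\max\Big\{\Big\|\sum_iM_iM_i'\Big\|_{op},\Big\|\sum_iM_i'M_i\Big\|_{op}\Big\}.$$

By symmetry of $\kappa_j$, the first norm in $v$ equals $\|R_{j-1}\|_{op}^2$. The second equals the supremum of $\langle\kappa_j,Q\otimes B\rangle^2$ over $|Q|=|B|=1$, which is controlled by (2). Both are at most $L_jK^{j-1}$. □

Since $K=p^{o(1)}$, we can let $j_n\to\infty$ so slowly that

$$\|a\|_*=\sum_{j=3}^{j_n}\|a\|_j$$

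satisfies $E\|g\|_*\le p^{1/8}$ for large $n$. The mean of $\|u\|_*$ under $\sigma$ is then $E\|g\|_*/E|g|=O(p^{-3/8})$, so $\sigma(G_*)\to1$. By the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3), $S$ is covered by $\exp\{L(E\|g\|_*/\epsilon)^2\}$ balls of $\|\cdot\|_*$-radius $\epsilon$. Taking $\epsilon=p^{-1/4}/2$ proves i.

For ii, the vectors $(a_1'X,\dots,a_r'X,w'X)$ have a uniformly bounded exponential moment, by (A). Along any weakly convergent subsequence their cumulants therefore converge to those of the limit. A joint cumulant of order $j\ge3$ that involves some $a_i'X$ is $O(\|a_i\|_j)$, and so tends to zero. Near the origin, the cumulant generating function of the limit is thus $\frac12s'\Sigma s+\log Ee^{tY}$. This identifies the limit. □

### Proof of Proposition 2

We begin with four lemmas that do not use (A) or (B).

Fix $b_1,\dots,b_m$, and let $\mathcal F$ be the class of functions $\sum_ib_i1_{H_i}$, where the $H_i$ are halfspaces. Constants may depend on the $b_i$. Halfspaces have Vapnik–Chervonenkis dimension $p+1$. So by Haussler (1995), for any probability measure and $0<\delta\le1$, the class $\mathcal F$ splits into at most $(2/\delta)^{Lp}$ sets of $L^2$-diameter at most $\delta$.

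Let $\nu_n=\sqrt n(F_n-F)$, and let $W_F$ be the centered Gaussian process with covariance $F(f_1f_2)$. Put $\omega(\delta)=L\delta\sqrt{\log(2/\delta)}$. Dudley's entropy bound and its local version for empirical processes (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1) give

$$\begin{aligned}p^{-1/2}E\sup|W_Ff_1-W_Ff_2|&\le\omega(\delta),\\ p^{-1/2}E\sup|\nu_nf_1-\nu_nf_2|&\le\omega(\delta)+L\log(2/\delta)\sqrt{p/n},\end{aligned}\tag{3}$$

where the suprema are over $f_1,f_2\in\mathcal F$ with $F(f_1-f_2)^2\le\delta^2$.

Changing one observation changes a supremum of $\nu_n$ by $O(n^{-1/2})$, even when a deterministic drift is added. By the Efron–Stein inequality such a supremum has bounded variance. After division by $\sqrt p$ it may therefore be replaced by its mean.

Let $(f_t)_{t\in I}$ be a family in $\mathcal F$ and let $d$ be a bounded function on $I$. Both may depend on $n$. For a process $Z$ on $I$, write

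$$M(Z)=E\sup_t\{p^{-1/2}Z_t+d(t)\}.$$

**Lemma 2** *For any sequence of distributions $F$, we have $M(\nu_nf_\cdot)-M(W_Ff_\cdot)\to0$.*

**Proof:** Split $I$ into at most $(2/\delta)^{Lp}$ classes on which the $f_t$ have diameter at most $\delta$. In each class keep one point at which $d$ is within $\delta$ of its supremum over the class. By (3), restricting to the resulting set $I_\delta$ changes each of the two expectations by at most $\delta+\omega(\delta)+o(1)$. We may also replace $W_Ff$ by $W_F(f-Ff)$, at a cost $O(p^{-1/2})$.

Let $\beta=p^{1/3}n^{1/6}$ and

$$\Psi(x)=\beta^{-1}\log\sum_{t\in I_\delta}\exp\{\beta(x_t+\sqrt p\,d(t))\}.$$

This differs from $\max_t(x_t+\sqrt p\,d(t))$ by at most $Lp\log(2/\delta)/\beta$.

The empirical process is a sum of $n$ independent centered vectors. Replace them one at a time by Gaussian vectors with the same covariance. At a given step, let $x$ be the sum of the other vectors, and let $y$ be either version of the vector being replaced. Write $[\,\cdot\,]_s$ for the average over $t$ with weights proportional to $\exp\{\beta(x_t+sy_t+\sqrt p\,d(t))\}$. For $0\le s\le1$,

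$$\Big|\frac{d^3}{ds^3}\Psi(x+sy)\Big|=\beta^2\big|[(y-[y]_s)^3]_s\big|\le8\beta^2\,[\,|y|^3e^{\beta|y|}]_0\,[e^{\beta|y|}]_0 ,$$

where we used $1/[e^{s\beta y}]_0\le[e^{-s\beta y}]_0$.

The weights at $s=0$ are independent of $y$. Each $\sqrt n\,y_t$ is bounded, or is normal with bounded variance, and $\beta\le\sqrt n$. So the last expression has mean at most $L\beta^2n^{-3/2}$. The Taylor terms of order at most two have the same means for the two versions of $y$. The $n$ replacements thus change $E\Psi$ by at most $L\beta^2n^{-1/2}$.

After division by $\sqrt p$, the errors from smoothing and replacement are $O(\log(2/\delta)(p/n)^{1/6})$. Let $n\to\infty$ and then $\delta\to0$. □

**Lemma 3** *Let $Z$ be a centered Gaussian process on $I$, and let $0<\delta\le1$. If $F(f_s-f_t)^2\le E(Z_s-Z_t)^2+\delta^2$ for all $s,t$, then $M(W_Ff_\cdot)\le M(Z)+L\omega(\delta)$.*

**Proof:** Restrict to $I_\delta$ as before, and add independent $\mathcal N(0,\delta^2/2)$ variables to the $Z_t$. This increases $M(Z)$ by at most $L\omega(\delta)$, and makes the increments at least as large as those of $W_Ff_t$. Now apply the Sudakov–Fernique inequality, which allows a common drift (see Chatterjee, 2005b). □

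Let $\gamma$ be the standard normal distribution on $R^p$. For a nonzero step function $\psi$, put $\psi_u(x)=\psi(u'x)$ and $Z_\psi(u)=W_\gamma\psi_u$. This process has continuous paths on $S$, and its covariance is $\xi_\psi(u'v)$ plus a constant. The constant does not affect expected suprema.

**Lemma 4** *For real $h$ and $u_0\in S$,*

$$E\sup_{u\in S}\{p^{-1/2}Z_\psi(u)+h\,u'u_0\}\longrightarrow\mathcal P(\xi_\psi+h^2q),$$

*and the infimum defining the limit is attained.*

**Proof:** We use the following ground state formula (Chen and Sen, 2017, Theorem 1; Jagannath and Tobasco, 2017). Let $\xi$ be a nonzero polynomial with nonnegative coefficients and $\xi(0)=\xi'(0)=0$. If $Z$ is centered Gaussian on $S$ with covariance $\xi(u'v)$, then

$$E\sup_u\{p^{-1/2}Z(u)+h\,u'u_0\}\to\mathcal P(\xi+h^2q).$$

The condition $\xi'(0)=0$ can be dropped. Indeed, a linear term adds the independent vector $\sqrt{\xi'(0)/p}\,g$ to $hu_0$. The squared length of the sum tends to $\xi'(0)+h^2$, and the rest of the process is rotation invariant.

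Let $\xi_l$ be the truncation of $\xi_\psi$ at degree $l$. The squared increments of the corresponding process are at most those of $Z_\psi$, and fall short by at most $4(\xi_\psi(1)-\xi_l(1))$. By the Sudakov–Fernique inequality and Lemma 3, the limit in the statement exists and equals $\lim_l\mathcal P(\xi_l+h^2q)$. This is at most $\mathcal P(\xi_\psi+h^2q)$.

For the reverse inequality, take $\phi_l$ within $1/l$ of the infimum for $\xi_l+h^2q$. Concavity gives $\phi_l(q)\ge(1-q)\phi_l(0)$, whence

$$\xi_l'(0)\phi_l(0)+\int_0^1\xi_l''\phi_l\ge\xi_l(1)\phi_l(0).$$

So the $\phi_l$ are uniformly bounded for large $l$. By Helly's theorem, a subsequence converges pointwise to a nonnegative, nonincreasing, concave $\phi$. By Fatou's lemma, the functional for $\xi_\psi+h^2q$ at $\phi$ is at most $\lim_l\mathcal P(\xi_l+h^2q)$. In particular $\int1/\phi<\infty$, so $\phi$ is positive on $[0,1)$. □

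For $\psi=1_{[0,\infty)}$ we have $\xi_\psi(q)=(2\pi)^{-1}\arcsin q$. Rescaling $\phi$ shows that $\mathcal P(s\xi)=\sqrt s\,\mathcal P(\xi)$ for $s>0$. The next lemma therefore gives $e(1/2)=c_*$. Its minimizer has the full replica symmetry breaking form found by Chen and Sen (2017).

**Lemma 5** *For $\lambda\ge0$, $\mathcal P(\arcsin q+\lambda^2q)=T(\lambda)$. Moreover $T(0)=\sqrt{2\pi}\,c_*$.*

**Proof:** Let $\xi(q)=\arcsin q+\lambda^2q$, so that $\xi''=\chi$. The equation for $q_\lambda$ reads $\xi'(q_\lambda)=q_\lambda\chi(q_\lambda)$. Thus the tangent to the convex function $\xi'$ at $q_\lambda$ passes through the origin, and

$$\xi'(0)+\int_0^q\chi\ \ge\ q\,\chi(q_\lambda),\qquad0\le q\le q_\lambda .$$

On $[0,q_\lambda]$, a positive nonincreasing $\phi$ is a mixture of indicators of initial intervals. Therefore

$$\xi'(0)\phi(0)+\int_0^{q_\lambda}\chi\phi\ \ge\ \chi(q_\lambda)\int_0^{q_\lambda}\phi.$$

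With $\bar\chi(q)=\chi(\max(q,q_\lambda))$, the functional is consequently at least

$$\frac12\int_0^1(\bar\chi\phi+1/\phi)\ \ge\ \int_0^1\sqrt{\bar\chi}\ =\ T(\lambda).$$

Equality holds throughout for $\phi=\bar\chi^{-1/2}$. This function is positive and nonincreasing. It is concave because

$$(\chi^{-1/2})''=\frac34\,\chi^{-1/2}\Big(\frac1{q^2}-\frac{q^2}{(1-q^2)^2}\Big)\le0\qquad\text{for }q\ge2^{-1/2}.$$

Finally, $q_0=2^{-1/2}$ and $\chi(q_0)=2$. The substitution $q=(1+s^4)^{-1/2}$ gives

$$T(0)=1+2\int_0^1\frac{ds}{1+s^4}=1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}.\qquad\square$$

Now assume (A) and (B), and fix $\alpha$. For $u\in S$ choose $H_u=\{x:u'x\ge t_u\}$ with $F(H_u)=\alpha$. Different choices of $t_u$ give sets that agree $F$-almost everywhere. We shall show that

$$p^{-1/2}E\sup_{u\in S}W_F(H_u)\longrightarrow e(\alpha).\tag{4}$$

*The lower bound.* We prove a little more, for use in Proposition 3. Let $G=G_*$, and let $\psi$ be a nonzero step function. Apply Proposition 1 ii, with $w=0$, along subsequences on which $u'v$ converges. This shows that

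$$\sup_{u,v\in G}\big|F(\psi_u-\psi_v)^2-\gamma(\psi_u-\psi_v)^2\big|\longrightarrow0.\tag{5}$$

Fix $0<\theta\le1$. By averaging over subspaces, for large $n$ there is a subspace of dimension $\lfloor\theta p\rfloor$ whose unit sphere $S_\theta$ has at least half of its measure in $G$.

By rotation invariance, the suprema of $Z_\psi$ over $S_\theta$ and over $G\cap S_\theta$ coincide with probability at least $1/2$. Both have bounded variance, by Gaussian concentration, so their means differ by $O(1)$. Apply Lemma 4 in dimension $\lfloor\theta p\rfloor$, and then use (5) and Lemma 3 in both directions. We get

$$p^{-1/2}E\sup_{u\in G\cap S_\theta}W_F\psi_u\longrightarrow\sqrt\theta\,\mathcal P(\xi_\psi).\tag{6}$$

Take $\theta=1$ and $\psi=1_{[z_\alpha,\infty)}$. Uniformly over $u\in G$, we have $F(1_{H_u}-\psi_u)^2=|\alpha-F\psi_u|\to0$. So (3) and (6) give the lower bound in (4).

*The upper bound.* Let $\Gamma(\alpha,q)$ be the probability that exactly one of $N_1,N_2$ exceeds $z_\alpha$. For $\psi=1_{[z_\alpha,\infty)}$,

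$$E(Z_\psi(u)-Z_\psi(v))^2=\Gamma(\alpha,u'v).$$

The function $\Gamma$ is continuous, and for $|q|<1$,

$$\frac{\partial\Gamma}{\partial\alpha}=2-4\,\Phi\Big(-z_\alpha\sqrt{\frac{1-q}{1+q}}\Big).$$

This decreases in $\alpha$. Hence $\Gamma(\cdot,q)$ is concave for every $q\in[-1,1]$.

Let $U$ be a piece of the partition in Proposition 1 i. We first find a center $c$ for it, with $|c|\le1$, such that

$$\sup_{u\in U}\big(\|u-c\|_*+|c'(u-c)|\big)\longrightarrow0\tag{7}$$

uniformly over the pieces. Fix $u_1\in U$ and let

$$\mu(r)=\min\{|c|^2:\|c-u_1\|_*\le r\}.$$

This is nonincreasing, with values in $[0,1]$. Put $l=\lfloor\sqrt{\log p}\rfloor$. For one of the radii $r=3^ip^{-1/4}$, $0\le i<l$, we have $\mu(r)-\mu(3r)\le1/l$. Let $c$ attain $\mu(r)$.

For $u\in U$, the vector $a=u-c$ has $|a|\le2$ and $\|a\|_*\le2r\to0$. If $|s|\le1$, then $\|c+sa-u_1\|_*\le3r$, and so $|c+sa|^2\ge|c|^2-1/l$. Taking $s=\pm1/(2\sqrt l)$ gives $|c'a|\le2/\sqrt l$. This proves (7).

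For $u\in U$ let $\bar u=(u-c)/|u-c|$, with $\bar u$ an arbitrary unit vector if $u=c$. We claim that, uniformly over the pieces and over $u,v\in U$,

$$F(H_u\triangle H_v)\le\Gamma(\alpha,\bar u'\bar v)+o(1).\tag{8}$$

The thresholds $t_u$ are bounded, by Chebyshev's inequality. So it suffices to check (8) along sequences for which

$$c'X\xrightarrow{\mathcal L}Y,\qquad 1-|c|^2\to\tau^2,\qquad\bar u'\bar v\to q,\qquad t_u\to t_1,\qquad t_v\to t_2 .$$

By (7), $|u-c|$ and $|v-c|$ both tend to $\tau\ge0$. Proposition 1 ii, with $a_1=u-c$, $a_2=v-c$ and $w=c$, gives

$$(u'X,v'X)\xrightarrow{\mathcal L}(Y+\tau N_1,\ Y+\tau N_2),$$

where $N_1,N_2$ have correlation $q$ and are independent of $Y$.

The two limiting marginals have the same law, which has no atoms, by (A). Each therefore exceeds $t_1$, and also $t_2$, with probability $\alpha$. So we may replace $t_2$ by $t_1$ in the limit. If $\tau=0$, it follows that $F(H_u\triangle H_v)\to0$. If $\tau>0$, put $\alpha_Y=\Phi((Y-t_1)/\tau)$, which has mean $\alpha$. Conditioning on $Y$ and using Jensen's inequality,

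$$F(H_u\triangle H_v)\longrightarrow E\,\Gamma(\alpha_Y,q)\le\Gamma(\alpha,q).$$

This proves (8).

Apply Lemma 3 with the process $u\mapsto Z_\psi(\bar u)$, and then Lemma 4. Uniformly over the pieces,

$$E\sup_{u\in U}W_F(H_u)\le(e(\alpha)+o(1))\sqrt p .$$

Each of these suprema is subgaussian about its mean, with variance parameter at most one. There are $\exp(O(p^{3/4}))$ of them, so taking their maximum adds only $O(p^{3/8})$ to the bound. This completes the proof of (4).

*Conclusion.* By (4), Lemma 2 and the variance bound, $\sqrt{n/p}\,D_n(\alpha)\to e(\alpha)$ in mean for each $\alpha$.

If $|\alpha_1-\alpha_2|\le\delta^2$ and $0<\alpha_2<1$, every halfspace of probability $\alpha_1$ is within $L^2(F)$-distance $\delta$ of a parallel halfspace of probability $\alpha_2$. So (3) shows that $e$ is uniformly continuous and that the convergence is uniform in $\alpha$. It also shows that $p^{-1/2}\sup_H\nu_n(H)\to\sup_\alpha e(\alpha)$ in mean. The complement of a closed halfspace is an increasing union of closed halfspaces, and hence $\sup_H\nu_n(H)=\sqrt n\,D_n$.

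Finally, $\Gamma(\cdot,q)$ is concave and symmetric about $1/2$, so it is largest there. The Sudakov–Fernique inequality and Lemma 4 give $e(\alpha)\le e(1/2)=c_*$. □

### Proof of Corollary 1

Every sequence of the distributions in question satisfies (A) and (B) after standardization, which gives the uniformity. The tail bound is then the bounded differences inequality.

For labels $y_i=\pm1$, the fraction misclassified by $H$ is

$$n^{-1}\#\{i:y_i=1\}-n^{-1}\sum_iy_i1_H(X_i).$$

The first term is $\frac12+O_P(n^{-1/2})$. The process $n^{-1/2}\sum_iy_if(X_i)$ has the covariance of $W_F$. The variance bound, (3) and Lemma 2 hold for it with the same proofs. By (4) and the concluding argument above, its supremum over halfspaces is $(c_*+o_P(1))\sqrt p$. □

### Proof of Proposition 3

For the normal and uniform distributions, (5) holds with $G=S$, by rotation invariance and the asymptotic normality of two coordinates. So (6) holds in all the cases considered.

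Fix $\mathbf s=(s_1<\dots<s_m)$ and write $f(\mathbf s)=(f(s_1),\dots,f(s_m))'$. For $b\in R^m$ let $\rho(b)=\mathcal P(\xi_\psi)$, where $\psi=\sum_ib_i1_{[s_i,\infty)}$. By (6) and Lemma 2,

$$\sup_{u\in G\cap S_\theta}b'f_u(\mathbf s)\longrightarrow\sqrt\theta\,\rho(b)\tag{9}$$

in probability. Hence $\rho$ is convex, even and positively homogeneous. It is the support function of a symmetric compact convex set $\mathcal K_{\mathbf s}\subset R^m$. Applying (9) to finitely many $b$ shows that all the points $f_u(\mathbf s)$, $u\in G\cap S_\theta$, lie within $o_P(1)$ of $\sqrt\theta\,\mathcal K_{\mathbf s}$.

To see that the points $f_u(\mathbf s)$ fill $\mathcal K_{\mathbf s}$, we first show that $\rho$ is differentiable at every $b\ne0$. As $q\uparrow1$, the derivative $\partial_q\gamma_q(s_i,s_j)$ tends to zero for $i\ne j$. For $i=j$ it is asymptotic to a positive multiple of $(1-q)^{-3/2}$. The minimizer $\phi$ for $b$, supplied by Lemma 4, therefore satisfies

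$$\int_0^1\phi(q)(1-q)^{-3/2}dq<\infty.$$

With this $\phi$ held fixed, the functional in Definition 3 is a finite quadratic polynomial on $R^m$. It majorizes $\rho$ and equals it at $b$. A convex function touched from above by a smooth function is differentiable at the point of contact.

It follows that each nonzero linear functional has a unique maximizer on $\mathcal K_{\mathbf s}$. Any nonzero point of $\mathcal K_{\mathbf s}$ has the form $\sqrt\theta\,y$, where $0<\theta\le1$ and $y$ is a boundary point. Choose $b\ne0$ that supports $\mathcal K_{\mathbf s}$ at $y$, and choose $u\in G\cap S_\theta$ within $o(1)$ of the supremum in (9). By uniqueness of the maximizer, $f_u(\mathbf s)\to\sqrt\theta\,y$ in probability. Applying this to a finite net of $\mathcal K_{\mathbf s}$ gives

$$\{f_u(\mathbf s):u\in G\}\longrightarrow\mathcal K_{\mathbf s}\tag{10}$$

in Hausdorff distance, in probability.

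By (10), the sets $\mathcal K_{\mathbf s}$ are consistent under coordinate projections. By compactness, each is the projection of their projective limit, which is $\mathcal K$.

The marginals of $F$ are asymptotically standard normal, uniformly over $G$. So (3) gives, uniformly in $u\in G$ and in $s_1,s_2$,

$$|f_u(s_1)-f_u(s_2)|\le\omega(2\delta)+o_P(1)\qquad\text{whenever }|\Phi(s_1)-\Phi(s_2)|\le\delta^2 .$$

By (10), the members of $\mathcal K$ satisfy the same bound without the $o_P(1)$ term. Thus $\mathcal K$ is compact, by the Arzelà–Ascoli theorem. Taking for $\mathbf s$ a fine grid of normal quantiles extends (10) to the supremum norm. □

### Proof of Proposition 4

Put $\eta=k/\sqrt p=(\lambda+o(1))\sqrt{p/n}$, which tends to zero. Under $\sigma$, the variable $Y=\sqrt p\,u_0'x$ is uniformly subgaussian, and its density converges locally uniformly to $\Phi'$. The density of $F$ with respect to $\sigma$ is $1+\eta Y+O(\eta^2)$ in $L^1(\sigma)$. By symmetry about $u$,

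$$F(C(u,t))=\sigma(Y\ge t\sqrt p)+\eta\,u'u_0\int_{\{Y\ge t\sqrt p\}}Y\,d\sigma+O(\eta^2).$$

Take $t=x/\sqrt n$ with $x$ bounded. Then $t\sqrt p\to0$, and $F(C(u,t)\triangle C(u,0))\to0$ uniformly. With $V_n(u)=\sqrt{2\pi/p}\ \nu_n(C(u,0))$, the last display and (3) give

$$\sqrt{2\pi n/p}\,\big\{F_n(C(u,x/\sqrt n))-\tfrac12\big\}=V_n(u)+\lambda\,u'u_0-x+o_P(1),\tag{11}$$

uniformly in $u$ and in bounded $x$.

The total variation distance between $F$ and $\sigma$ tends to zero, so $F(C(u,0)\triangle C(v,0))=\Gamma(\frac12,u'v)+o(1)$ uniformly. By Lemmas 2–5, for every real $h$,

$$\sup_u\{V_n(u)+h\,u'u_0\}\longrightarrow T(|h|)\tag{12}$$

in probability. Now $t_n\ge t$ if and only if $\sup_uF_n(C(u,t))\ge\frac12$. So (11) and (12) give $\sqrt n\,t_n\to T(\lambda)$.

Evaluating (11) at the minimal cap then gives

$$V_n(u_n)+\lambda\,u_n'u_0\ge T(\lambda)-o_P(1).$$

Together with (12), this implies that for every fixed $h$,

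$$(h-\lambda)\,u_n'u_0\le T(|h|)-T(\lambda)+o_P(1).\tag{13}$$

The equation for $q_\lambda$ is $q\chi(q)-(1-q^2)^{-1/2}=\lambda^2$. Differentiating it gives $q_\lambda\chi'(q_\lambda)\,dq_\lambda/d\lambda=2\lambda$, and hence

$$T'(\lambda)=\frac{\lambda}{\sqrt{\chi(q_\lambda)}}=\sqrt{2q_\lambda-1/q_\lambda}.$$

In particular, $h\mapsto T(|h|)$ is differentiable everywhere, including at zero. Letting $h$ approach $\lambda$ from both sides in (13) yields $u_n'u_0\to T'(\lambda)$. □

### Proof of Corollary 2

For fixed $x$, a cap with $t=t_0+x/\sqrt n$ has probability

$$\alpha_n=\alpha-(x\Phi'(z_\alpha)+o(1))\sqrt{p/n}.$$

We have $t_n\ge t$ if and only if $D_n(\alpha_n)\ge\alpha-\alpha_n$. The result follows from the uniform convergence in Proposition 2 and the continuity of $e$. □

## References

[1] Aistleitner, C., Brauchart, J.S., and Dick, J. (2012). Point sets on the sphere $S^2$ with small spherical cap discrepancy. *Discrete Comput. Geom.* **48**, 990-1024.

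[2] Beran, R., and Millar, P.W. (1986). Confidence sets for a multivariate distribution. *Ann. Statist.* **14**, 431-443.

[3] Bickel, P.J., Kur, G., and Nadler, B. (2018). Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci. USA* **115**, 9151-9156.

[4] Chatterjee, S. (2005a). A simple invariance theorem. arXiv:math/0508213.

[5] Chatterjee, S. (2005b). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

[6] Chen, W.-K., and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* **350**, 129-173.

[7] Chen, Y. (2021). An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture. *Geom. Funct. Anal.* **31**, 34-61.

[8] Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42**, 1564-1597.

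[9] Dembo, A., Montanari, A., and Sen, S. (2017). Extremal cuts of sparse random graphs. *Ann. Probab.* **45**, 1190-1217.

[10] Diaconis, P., and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12**, 793-815.

[11] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**, 532-569.

[12] Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* **28**, 1548-1596.

[13] Finkelstein, H. (1971). The law of the iterated logarithm for empirical distributions. *Ann. Math. Statist.* **42**, 607-615.

[14] Györgyi, G., and Reimann, P. (1997). Parisi phase in a neuron. *Phys. Rev. Lett.* **79**, 2746-2749.

[15] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory* A **69**, 217-232.

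[16] Huang, B., Sellke, M., and Sun, N. (2026). Algorithmic threshold for high-dimensional projection pursuit I: General theory. arXiv:2608.29416.

[17] Jagannath, A., and Tobasco, I. (2017). Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.* **352**, 979-1017.

[18] Klartag, B. (2007). A central limit theorem for convex sets. *Invent. Math.* **168**, 91-131.

[19] Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, Paper No. 4.

[20] Ledoux, M., and Talagrand, M. (1991). *Probability in Banach Spaces.* Berlin: Springer.

[21] Milasevic, P., and Nolan, D. (1997). Modes, caps and concentration: A geometric approach to estimation on the sphere. In *$L_1$-Statistical Procedures and Related Topics*, IMS Lecture Notes – Monograph Series **31**.

[22] Montanari, A., and Saeed, B. (2022). Universality of empirical risk minimization. *Proc. 35th Conference on Learning Theory.*

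[23] Montanari, A., and Zhou, K. (2022). Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.

[24] OpenAI (2026). The free energy of the spherical random perceptron. Preprint, github.com/openai/math.

[25] Tropp, J.A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**, 1-230.

[26] Vapnik, V.N., and Chervonenkis, A.Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264-280.
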